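\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rs}{\mathfrak{R}^{*}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Tt}{\mathsf{T}}

\title{Are two environments enough?\\ Achievable regret under Kolmogorov and Wasserstein heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

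\begin{document}
\maketitle

\begin{abstract}
If every two nearby distributions admit a decision that is good for both, is there a decision that is good for a whole ball of distributions? We study this question in the heterogeneous environments of Besbes, Ma and Mouchtaki, where past samples come from unknown distributions within distance $\epsilon$ of the future one. The objective may be non-convex and discontinuous. Under the Kolmogorov distance, we show that the best achievable regret is $O(\epsilon^\alpha)$ if and only if the best lower bound based on two distributions is $O(\epsilon^\alpha)$. Under the Wasserstein distance, the same holds for every exponent except $\alpha=1$, where two distributions can miss a factor $\log(1/\epsilon)$, and no more. More generally, for every concave bound on two-point regret, we determine the largest possible minimax regret under both distances, up to constants. The proofs redistribute probability mass among environments along an expander graph. We also close the logarithmic gap that Besbes et al.\ left for ski-rental under the Kolmogorov distance.
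\end{abstract}

\section{Introduction}\label{sec:intro}

When historical data only approximate the future, some regret remains however many samples are collected. \citet{BMM} proposed a framework to quantify it, and computed its order for the newsvendor, pricing and ski-rental problems. Their upper bounds require different arguments for different problems. Sample Average Approximation (SAA) is rate-optimal in some cases, whereas in others its decision must be deflated, inflated or capped.

Their minimax lower bounds, in contrast, all come from one argument. Nature selects \emph{two} future distributions compatible with the same data, and flips a coin. This simple adversary matches the best policy in five of their six settings, and comes within a logarithm in the sixth.

It is not clear that this should persist. A heterogeneity ball is infinite-dimensional, and distributions that can be reconciled in pairs need not be reconcilable all at once. In this paper we ask whether two environments are enough for \emph{every} objective. In other words, is one unobserved binary confounder as harmful as an arbitrary one?

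\subsection{Framework description}

\noindent\textbf{Framework (Section~\ref{sec:env}).} A decision-maker observes independent samples, each drawn from its own distribution within distance $\epsilon$ of an unknown future distribution. We write $\Rs(\epsilon)$ for the smallest worst-case regret that a policy can guarantee as the sample size grows.

\smallskip
\noindent\textbf{Two-point modulus (Section~\ref{sec:modulus}).} We compare $\Rs(\epsilon)$ with $J(\epsilon)$, the largest regret that nature can force with a fair coin and two distributions at distance at most $2\epsilon$. This quantity is a second difference of the optimal value, so it can be studied without designing a policy. One always has $J\le\Rs$, and we seek a converse.

\subsection{Contributions}

\subsubsection{Two-point bounds determine the rate (Section~\ref{sec:upper})}

Under the Kolmogorov distance, Theorem~\ref{thm:K} shows that
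\[
\Rs(\epsilon)\le C\int_0^\epsilon \frac{J(s)}{s}\,ds
\]
for an absolute constant $C$. Under the Wasserstein distance in any fixed dimension, Theorem~\ref{thm:W} shows that, for every concave modulus $\omega\ge J$,
\[
\Rs(\epsilon)\le C\left(\int_0^\epsilon \frac{\omega(s)}{s}\,ds+\epsilon\int_\epsilon^1\frac{\omega(s)}{s^2}\,ds\right).
\]
We assume only that the objective is bounded, measurable, and upper semicontinuous in the action, and that the action space is compact. The constants do not depend on the objective. Together with a simpler bound for superlinear rates, these results give Table~\ref{tab:main}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
Two-point guarantee & Kolmogorov & Wasserstein\\
\midrule
$J(s)\le s^\alpha$, $0<\alpha<1$ & $\epsilon^\alpha$ & $\epsilon^\alpha$\\
$J(s)\le s$ & $\epsilon$ & $\epsilon\log(1/\epsilon)$\\
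$J(s)\le s^\alpha$, $\alpha>1$ & $O(\epsilon^\alpha)$ & $O(\epsilon^\alpha)$\\
$J\le\omega$, $\omega$ concave & $\int_0^\epsilon\frac{\omega(s)}{s}ds$ & $\int_0^\epsilon\frac{\omega(s)}{s}ds+\epsilon\int_\epsilon^1\frac{\omega(s)}{s^2}ds$\\
\bottomrule
\end{tabular}
\caption{\textbf{Order of the largest minimax regret compatible with a two-point guarantee.}}
\label{tab:main}
\end{table}

For ski-rental with buying cost $b$ under the Kolmogorov distance, \citet{BMM} place the minimax regret between the orders $b\epsilon$ and $b\epsilon\log(1/\epsilon)$. Proposition~\ref{prop:ski} gives a pair of distributions showing that the larger order is correct for long horizons.

\subsubsection{Matching instances (Section~\ref{sec:lower})}

Theorem~\ref{thm:sharp} shows that both bounds are tight for every concave $\omega$. Proposition~\ref{prop:log} gives a single problem with a continuous objective for which, under the Wasserstein distance, $J(\epsilon)=\Theta(\epsilon)$ and $\Rs(\epsilon)=\Theta(\epsilon\log(1/\epsilon))$. Among all power rates and the two distances, the two-point method therefore fails in exactly one case.

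\subsection{Further related work}

\noindent\textbf{Connection to stability and robust regret optimization.} The closest work is \citet{BMM}. They show that minimizing worst-case regret over a ball is essentially minimax optimal, which leaves the order of that regret to be determined. Their general estimates involve the sensitivity of the objective or of the optimal value to the distribution, in the tradition of \citet{RR}. Such quantities cannot characterize regret: adding a function of the outcome alone to the objective can make them arbitrarily large without changing the regret of any action. \citet{FB} obtain small-radius expansions of Wasserstein robust regret at a fixed center for smooth losses, and \citet{NK} obtain minimax rates for least squares. These results are more precise than ours where they apply, but they rely on differentiability.

\smallskip
\noindent\textbf{Connection to two-point methods in statistics.} Two-point moduli govern the estimation of linear functionals \citep{DL91} and the population limit of robust estimation \citep{DL88,ZJS}. In the latter setting, one reports the parameter of any distribution compatible with the data, and the triangle inequality does the rest. Regret satisfies no such inequality. Acting optimally for a compatible distribution is what SAA does, and its regret in Wasserstein pricing does not even vanish with $\epsilon$ \citep{BMM}.

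\smallskip
\noindent\textbf{Connection to approximately affine functions.} Passing from two-point to many-point convexity inequalities costs a factor of order $\log D$ in dimension $D$, and this loss occurs on simplices \citep{HU,Lac}. The standard example is entropy, which also underlies the construction of \citet{Ribe} and our instances in Section~\ref{sec:lower}. On cubes the loss is bounded, by a theorem of \citet{KR}; see \citet{CCP}. We borrow from Kalton and Roberts the idea of splitting and regrouping along a sparse expanding graph. Our dilation step is modeled on the inequality of \citet{Mar}. What we add is a multiscale argument for Kolmogorov and Wasserstein balls. These contain simplices of every dimension, so the results above do not apply to them with a bounded constant.

\subsection{Preliminaries}

\noindent\textbf{Notation.} We write $\Delta(A)$ for the Borel probability measures on $A$, and $[N]=\{1,\dots,N\}$. A \emph{list} is a family indexed by $a\in[N]$, where $N$ is a power of two and repetitions are allowed. The average over $a$ is denoted by $\E_a$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

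A \emph{concave modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and is constant on $[1,\infty)$. We set
\[
\Hh\omega(t)=\int_0^t\frac{\omega(s)}{s}\,ds\quad(t>0),\qquad
\Tt\omega(t)=t\int_t^1\frac{\omega(s)}{s^2}\,ds\quad(0<t\le1).
\]
Complete proofs are in the appendix.

\section{Problem formulation}\label{sec:formulation}

The action space $\X$ is a compact metric space. The outcome space is $\Xi=[0,1]^m$ with the supremum norm $|\cdot|$, and $\PP=\Delta(\Xi)$. The objective $g:\X\times\Xi\to\mathbb{R}$ is bounded and Borel, and $g(\cdot,\xi)$ is upper semicontinuous for each $\xi$. After rescaling outcomes and negating costs, this covers newsvendor, pricing and ski-rental. Let
\[
\G(x,\mu)=\int g(x,\xi)\,d\mu(\xi),\qquad \opt(\mu)=\max_{x\in\X}\G(x,\mu),
\]
and extend $\G$ to randomized actions $\rho\in\Delta(\X)$ by averaging. The function $\opt$ is convex.

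\subsection{Heterogeneous environments and achievable regret}\label{sec:env}

The distance $d$ is either the Kolmogorov distance, in which case $m=1$, or the Wasserstein distance:
\[
d_K(\mu,\nu)=\sup_t|\mu([0,t])-\nu([0,t])|,\qquad
d_W(\mu,\nu)=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(\mu-\nu).
\]
Both have the form $\|\mu-\nu\|$ for a norm on signed measures of total mass zero. Let $\U_\epsilon(\mu)$ be the closed ball of radius $\epsilon$ around $\mu$ in $\PP$.

A policy $\pi$ maps the sample size $n$ and the empirical distribution $\hat\nu_n$ to a randomized action, in a universally measurable way. It may depend on $d$ and $\epsilon$. Following \citet{BMM}, the achievable regret is
\[
\Rs(\epsilon)=\inf_\pi\ \limsup_{n\to\infty}\ \sup_{\mu\in\PP}\ \sup_{\nu_1,\dots,\nu_n\in\U_\epsilon(\mu)}
\Big\{\opt(\mu)-\E_{\xi_i\sim\nu_i}\big[\G(\pi(n,\hat\nu_n),\mu)\big]\Big\}.
\]
A subscript $K$ or $W$ indicates the distance.

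\subsection{The two-point modulus}\label{sec:modulus}

\begin{definition}[Two-point modulus]
For $s\ge0$, let
\[
J(s)=\sup_{d(\mu_-,\mu_+)\le2s}\left\{\frac{\opt(\mu_-)+\opt(\mu_+)}{2}-\opt\Big(\frac{\mu_-+\mu_+}{2}\Big)\right\}.
\]
\end{definition}

The expression in braces is the smallest average regret of an action against $\mu_-$ and $\mu_+$. Thus, to prove that $J(s)\le r$, it suffices to find for each such pair one action with regret at most $r$ under both.

\begin{remark}[Relation to the lower bound scheme of Besbes et al.]
Their scheme also optimizes the weights of the two distributions. The smallest weighted regret is a non-negative concave function of the weight, so it is at most twice its value at $1/2$. The best bound that the scheme can give therefore lies between $J(\epsilon)$ and $2J(\epsilon)$.
\end{remark}

\section{Reduction to Jensen gaps}\label{sec:reduction}

We first remove policies and samples from the problem. For a list $(\mu_a)$ in $\PP$, let
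\[
\Gap(\mu_a)=\E_a\,\opt(\mu_a)-\opt(\E_a\mu_a).
\]
This is the value of learning a uniformly distributed confounder $a$ before acting. Let $\Gamma(\epsilon)$ be the supremum of this gap over all lists contained in a ball of radius $\epsilon$.

\begin{proposition}[Reduction]\label{prop:reduction}
For both distances and every $\epsilon>0$,
\[
J(\epsilon)\le\Gamma(\epsilon)\le\Rs(\epsilon)\le\Gamma(2\epsilon).
\]
\end{proposition}

Proposition~\ref{prop:reduction} combines the large-sample reduction of \citet{BMM} with the minimax theorem. Its upper bound is attained by choosing a randomized action with small regret throughout $\U_{2\epsilon}(\hat\nu_n)$. All the guarantees below hold for this policy. It remains to compare lists of length two with lists of arbitrary length.

\section{Analysis of achievable regret through the two-point modulus}\label{sec:upper}

Suppose that a list has mean $\nu$ and that every reflection $2\nu-\mu_a$ is a probability measure. Pairing each $\mu_a$ with its reflection then bounds the gap by two-point gaps. The difficulty is that nearby distributions may have disjoint supports, in which case the reflections have negative mass. Merging the list in pairs is always possible, but it loses a factor $\log_2N$, and $N$ is unbounded.

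\subsection{Kolmogorov heterogeneity}

\begin{theorem}[Kolmogorov heterogeneity]\label{thm:K}
For every instance and every $\epsilon>0$,
\[
J_K(\epsilon)\le\Rs_K(\epsilon)\le C\int_0^\epsilon\frac{J_K(s)}{s}\,ds.
\]
\end{theorem}

\noindent\textbf{Proof sketch.} We cut the mean distribution into quantile cells of mass of order $\epsilon$. Each environment then gives each cell at most twice its average mass. When the cells are halved, this factor may grow to four. We restore it by splitting every environment into $16$ pieces and regrouping the pieces along an expander. The same graph serves all cells, although each cell uses its own splitting proportions. As a result, a round changes the gap by a constant multiple of $J$ at the current scale, regardless of the numbers of cells and environments. Summing over scales gives the integral.

\subsection{Wasserstein heterogeneity}

A Wasserstein perturbation may also move a small mass over a long distance, and different environments may move different masses. This brings scales larger than $\epsilon$ into the bound.

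\begin{theorem}[Wasserstein heterogeneity]\label{thm:W}
Let $\omega$ be a concave modulus with $J_W\le\omega$. For every $\epsilon\in(0,1]$,
\[
\Rs_W(\epsilon)\le Cm^2\big(\Hh\omega(\epsilon)+\Tt\omega(\epsilon)\big).
\]
\end{theorem}

\noindent\textbf{Proof sketch.} We transport the center of the ball to each environment. A displacement is called long if it exceeds four times the average displacement from the same starting point. Short displacements are handled as in Theorem~\ref{thm:K}. Long ones use, on average, at most a quarter of the mass at each point. After regrouping along the expander, they use at most half of that mass in \emph{every} environment, so their mass can be doubled. Up to two-point errors, their gap is thus half the gap of a list with twice the transport cost. Iterating produces the term $\Tt\omega$.

\medskip
Superlinear rates are easier, because one can afford to shrink a list toward its mean until reflection becomes possible.

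\begin{proposition}[Superlinear rates]\label{prop:super}
For both distances and every $\epsilon>0$,
\[
\Rs(\epsilon)\le32\,\epsilon\int_0^\epsilon\frac{J(s)}{s^2}\,ds.
\]
\end{proposition}

\begin{corollary}[Two environments determine the rate]\label{cor:rate}
Let $\alpha>0$, and suppose that $d=d_K$, or that $d=d_W$ and $\alpha\ne1$. Then, as $\epsilon\to0$,
\[
\Rs(\epsilon)=O(\epsilon^\alpha)\quad\Longleftrightarrow\quad J(\epsilon)=O(\epsilon^\alpha).
\]
In particular, $J(\epsilon)=\Theta(\epsilon^\alpha)$ implies $\Rs(\epsilon)=\Theta(\epsilon^\alpha)$. In the remaining case, $J_W(\epsilon)=O(\epsilon)$ implies $\Rs_W(\epsilon)=O(\epsilon\log(1/\epsilon))$.
\end{corollary}

\subsection{Illustration: ski-rental under the Kolmogorov distance}

In ski-rental, $\X=\Xi=[0,M]$. Planning to buy at time $x$ costs $\xi$ if $\xi\le x$, and $b+x$ otherwise. \citet{BMM} prove a lower bound $b\epsilon/8$ for small $\epsilon$. They also prove the upper bounds $2(M+b)\epsilon$ and $O(b\epsilon\log(1/\epsilon))$, the second of which is due to \citet{DKTVZ}. By Theorem~\ref{thm:K}, either the regret is $O(b\epsilon)$ uniformly in $M$, or pairs of distributions already rule this out. The latter is the case.

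\begin{proposition}[Kolmogorov ski-rental]\label{prop:ski}
If $M\ge2b$ and $0<\epsilon\le1/4$, then
\[
\Rs_K(\epsilon)\ge J_K(\epsilon)\ge\frac{\epsilon}{4}\min\{M,\ b\ln(1/\epsilon)\}.
\]
\end{proposition}

This matches the smaller of the two upper bounds up to a constant.

\section{Limits of two-point bounds: matching instances}\label{sec:lower}

We now show that the integrals in Theorems~\ref{thm:K} and~\ref{thm:W} are needed. Throughout this section, $m=1$.

\begin{theorem}[Tightness for every concave modulus]\label{thm:sharp}
For every concave modulus $\omega$ and every $\epsilon\in(0,1/32]$,
\[
\sup_{J_K\le\omega}\Rs_K(\epsilon)\ge c\,\Hh\omega(\epsilon),\qquad
\sup_{J_W\le\omega}\Rs_W(\epsilon)\ge c\big(\Hh\omega(\epsilon)+\Tt\omega(\epsilon)\big),
\]
where each supremum is over the instances satisfying the indicated bound.
\end{theorem}

The instances are capacity problems. The decision-maker buys capacity for $k$ activities at a linear cost. The outcome determines which activity is in demand, and the return is logarithmic in its capacity. Two environments can be reconciled by averaging their optimal capacities, at a loss of $\ln2$ per unit of demand on which they differ. Reconciling $k$ environments costs order $\ln k$ per unit.

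A Wasserstein ball has room for about $\epsilon^{-1/2}$ perturbations of size $\epsilon$ at separate locations. Assigning an activity to each location yields the exceptional case.

\begin{proposition}[Failure at the linear Wasserstein rate]\label{prop:log}
There is an instance with a continuous objective such that, as $\epsilon\to0$,
\[
J_W(\epsilon)=\Theta(\epsilon)\qquad\text{and}\qquad\Rs_W(\epsilon)=\Theta\big(\epsilon\log(1/\epsilon)\big).
\]
\end{proposition}

Finally, the upper bounds depend on the geometry of the two distances. They have no analogue for general integral probability metrics.

\begin{proposition}[Total variation]\label{prop:TV}
Let $d$ be the total variation distance and fix $\epsilon\in(0,1]$. Among instances with $J(s)\le s$ for all $s$, the regret $\Rs(\epsilon)$ can be arbitrarily large.
\end{proposition}

\section{Open questions and concluding remarks}

Under Kolmogorov and Wasserstein heterogeneity, a power rate of regret can be established by comparing distributions two at a time, with one logarithmic exception. Several questions remain.

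First, our results certify that a good policy exists, but do not compute it efficiently. It would be useful to turn the regrouping argument into an algorithm that calls an SAA oracle. Second, the policy is randomized, whereas a compromise between two distributions can always be deterministic. We do not know which guarantees survive without randomization. Third, our proofs cut and reassemble distributions, and so use the fact that $\PP$ is unrestricted. Shape constraints, or the product measures that arise in mechanism design, would require other arguments.

\newpage
\appendix
\part*{Appendix}

\section{Preliminary results}

\subsection{Consequences of a two-point bound}

For a concave modulus, $\omega(s)/s$ is non-increasing. Hence, for $t>0$ and $r\ge1$,
\begin{equation}\label{eq:moduli}
\omega(t)\le\Hh\omega(t),\qquad \Hh\omega(rt)\le r\,\Hh\omega(t),\qquad \sum_{j\ge0}\omega(2^{-j}t)\le2\,\Hh\omega(t).
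\end{equation}
Given a base distribution $\nu\in\PP$, we write
\[
A(v)=\opt(\nu+v)-\opt(\nu)\qquad\text{whenever }\nu+v\in\PP.
\]
This function is convex and $A(0)=0$.

\begin{lemma}\label{lem:basic}
The following statements hold for both distances.
\begin{enumerate}
\item[(i)] If the $2^r$ measures $\nu+\sum_{e\in S}v_e$, $S\subset[r]$, lie in a subset of $\PP$ of diameter at most $2s$, then $\big|A(\sum_ev_e)-\sum_eA(v_e)\big|\le2(r-1)J(s)$.
\item[(ii)] If $\nu+2v\in\PP$, then $0\le A(2v)-2A(v)\le2J(\|v\|)$.
\item[(iii)] If $\nu\pm v_a\in\PP$, $\|v_a\|\le s$ and $\E_av_a=0$, then $\E_aA(v_a)\le2J(s)$.
\item[(iv)] A list of length $N$ and diameter at most $2s$ has gap at most $J(s)\log_2N$.
\item[(v)] $J$ is non-decreasing and $J(2s)\le4J(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
(i) The pairs $\{0,v_1+v_2\}$ and $\{v_1,v_2\}$ have the same midpoint $u$. Both $A(v_1+v_2)$ and $A(v_1)+A(v_2)$ therefore lie in $[2A(u),\,2A(u)+2J(s)]$. The general case follows by induction on $r$.

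(ii) Apply the definition of $J$ to $\nu$ and $\nu+2v$.

(iii) We have $A(v_a)+A(-v_a)\le2J(s)$, and $\E_aA(-v_a)\ge A(0)=0$ by convexity.

(iv) Group the members in pairs and replace each pair by its midpoint. This preserves the mean, does not increase the diameter, and lowers the average of $\opt$ by at most $J(s)$. Repeat $\log_2N$ times.

(v) Monotonicity is clear. Let $\phi_0,\dots,\phi_4$ be the values of $\opt$ at five equally spaced points spanning a segment of length at most $4s$. Then
\[
\phi_0-2\phi_2+\phi_4=(\phi_0-2\phi_1+\phi_2)+2(\phi_1-2\phi_2+\phi_3)+(\phi_2-2\phi_3+\phi_4)\le8J(s).\qedhere
\]
\end{proof}

\subsection{Routing along an expander}

Consider a bipartite multigraph with two copies of $[N]$ as vertex sets. We denote by $L(a)$ the edges at the left vertex $a$, by $R(b)$ the edges at the right vertex $b$, and by $a(e)$ the left endpoint of an edge $e$.

\begin{lemma}[Routing]\label{lem:route}
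For every $N$ there is a $16$-regular bipartite multigraph with the following property. For every $p\in[0,1]^N$ with $\E_ap_a\le1/4$, there are weights $\theta_e\ge0$ such that
\[
\sum_{e\in L(a)}\theta_e=1\quad\text{for all }a,\qquad
\sum_{e\in R(b)}\theta_e\,p_{a(e)}\le\frac12\quad\text{for all }b.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:route}}]
By \citet{MSS}, there is a sum $\mathbf B$ of $16$ permutation matrices of size $N$ such that $\|\mathbf Bf\|_2\le2\sqrt{15}\,\|f\|_2\le8\|f\|_2$ whenever $\sum_af_a=0$. Take the multigraph with biadjacency matrix $\mathbf B$.

We bound its expansion as in \citet{Tan}. Let $S$ be a set of $uN>0$ left vertices, and let $S'$ be its neighborhood. We have $\|\mathbf B1_S\|_1=16uN$ and $\|\mathbf B1_S\|_2^2\le256u^2N+64uN$. The Cauchy--Schwarz inequality gives
\[
|S'|\ge\frac{uN}{u+1/4}\ge2\min\{uN,\,N/4\}\ge2\sum_{a\in S}p_a.
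\]
By the max-flow min-cut theorem, the supplies $p_a$ can be shipped along the edges to right vertices of capacity $1/2$. Let $\theta_e$ be the fraction of $p_{a(e)}$ shipped along $e$, with $\theta_e=1/16$ if $p_{a(e)}=0$.
\end{proof}

\subsection{A general upper bound scheme}

Let $(\Omega,\lambda)$ be a probability space and let $q:\Omega\to\Xi$ be measurable. For an integrable function $w$, write $\langle w\rangle$ for the image under $q$ of the signed measure $w\,d\lambda$.

A \emph{halving sequence} is a sequence of finite partitions $\Pi_0,\Pi_1,\dots$ of $\Omega$ in which each cell of $\Pi_j$ is the union of two cells of $\Pi_{j+1}$ of equal positive mass. Let $Q_j$ be conditional expectation given $\Pi_j$, and set
\[
\mathcal C_j=\{\langle w\rangle:\ w\ge0,\ Q_jw=1\}\subset\PP.
\]
These sets decrease with $j$ and contain $\nu=\langle1\rangle$.

\begin{lemma}[Upper bound scheme]\label{lem:scheme}
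Suppose that $\mathcal C_j$ has diameter at most $2s_j$ for every $j$. Let $(w_a)$ be a list of probability densities on $\Omega$ such that
\[
\E_aw_a=1,\qquad Q_0w_a\le2,\qquad d(\langle w_a\rangle,\nu)\le2s_0.
\]
Then $\Gap(\langle w_a\rangle)\le2J(4s_0)+128\sum_{j\ge0}J(s_j)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scheme}}]
We may assume that the series converges. We use $\nu$ as the base of $A$, and define
\[
W_j=\{w\ge0:\ Q_jw\le2\},\qquad D_jw=\tfrac12\langle w-Q_jw\rangle.
\]
The map $D_j$ is linear, $W_{j+1}\subset W_j$, and
\begin{equation}\label{eq:feasible}
w\in W_j\quad\Longrightarrow\quad\nu+D_jw\in\mathcal C_j.
\end{equation}
Members of $W_j$ need not have integral one.

Steps 1 and 2 prove the following claim. For every list $(u_a)$ in $W_j$ with $\E_au_a=1$, there is a list $(u'_b)$ of the same length in $W_{j+1}$ with $\E_bu'_b=1$ and
\begin{equation}\label{eq:round}
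\E_aA(D_ju_a)\le\E_bA(D_{j+1}u'_b)+64J(s_j).
\end{equation}

\textit{Step 1: Regrouping.} Fix a cell $I\in\Pi_{j+1}$, and let $p_a$ be the value of $\frac14Q_{j+1}u_a$ on $I$. Since $Q_{j+1}u_a\le2Q_ju_a\le4$, we have $p_a\in[0,1]$. Moreover, $\E_ap_a=1/4$. Apply Lemma~\ref{lem:route} on each such cell, always with the same graph, and regard $\theta_e$ as a function on $\Omega$ that is constant on cells. Set
\[
u_e=\theta_eu_{a(e)},\qquad u'_b=\sum_{e\in R(b)}u_e.
\]
Then $u_a=\sum_{e\in L(a)}u_e$, $\E_bu'_b=1$, and $Q_{j+1}u'_b\le4\cdot\frac12=2$.

Any partial sum of the pieces at a vertex is at most $u_a$ or $u'_b$, and so belongs to $W_j$. By \eqref{eq:feasible}, Lemma~\ref{lem:basic}(i) applies at every vertex with $r=16$. Hence
\begin{equation}\label{eq:regroup}
\E_aA(D_ju_a)\le\frac1N\sum_eA(D_ju_e)+30J(s_j)\le\E_bA(D_ju'_b)+60J(s_j).
\end{equation}

\textit{Step 2: Passing to the finer partition.} We have
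\[
D_ju'_b=D_{j+1}u'_b+v_b,\qquad v_b=\tfrac12\langle Q_{j+1}u'_b-Q_ju'_b\rangle.
\]
Both conditional expectations take values in $[0,2]$, so $\nu\pm v_b\in\mathcal C_j$. In particular, $\|v_b\|\le s_j$. Also, $\E_bv_b=0$. Therefore,
\[
\E_bA(D_ju'_b)\stackrel{(a)}{\le}\E_bA(D_{j+1}u'_b)+\E_bA(v_b)+2J(s_j)\stackrel{(b)}{\le}\E_bA(D_{j+1}u'_b)+4J(s_j),
\]
where $(a)$ is Lemma~\ref{lem:basic}(i), all four measures involved being in $\mathcal C_j$, and $(b)$ is Lemma~\ref{lem:basic}(iii). Together with \eqref{eq:regroup}, this proves \eqref{eq:round}.

\textit{Step 3: Iteration.} Apply \eqref{eq:round} repeatedly, starting from $(w_a)$. After $j$ rounds, the remaining term is the gap of a list of $N$ members of $\mathcal C_j$ with mean $\nu$. By Lemma~\ref{lem:basic}(iv), it is at most $J(s_j)\log_2N$. This tends to zero because $N$ is fixed. Thus
\begin{equation}\label{eq:iterate}
\E_aA(D_0w_a)\le64\sum_{j\ge0}J(s_j).
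\end{equation}

\textit{Step 4: The original list.} The measures $\mu'_a=\langle2-Q_0w_a\rangle$ belong to $\PP$ and have mean $\nu$. The midpoint of $\langle w_a\rangle$ and $\mu'_a$ is $\nu+D_0w_a$. It lies in $\mathcal C_0$, and hence within $4s_0$ of $\langle w_a\rangle$. It follows that
\[
A(\langle w_a\rangle-\nu)+A(\mu'_a-\nu)\le2A(D_0w_a)+2J(4s_0).
\]
We average over $a$, note that $\E_aA(\mu'_a-\nu)\ge0$ by convexity, and apply \eqref{eq:iterate}.
\end{proof}

\section{Proofs for Section~\ref{sec:reduction}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:reduction}}]
\textit{Step 1: Lower bounds.} A pair at distance at most $2\epsilon$ lies in the ball of radius $\epsilon$ around its midpoint, so $J\le\Gamma$. Now let $(\mu_a)$ be a list in $\U_\epsilon(\nu)$. Drawing all samples from $\nu$ is admissible for every future distribution $\mu_a$. The law $\rho$ of a policy's action then does not depend on $a$, and its average regret is $\E_a\opt(\mu_a)-\G(\rho,\E_a\mu_a)\ge\Gap(\mu_a)$. Hence $\Gamma\le\Rs$.

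\textit{Step 2: A good action for each ball.} Let $\gamma=\Gamma(2\epsilon)$, and define
\[
S(\nu)=\{\rho\in\Delta(\X):\ \G(x,\mu)-\G(\rho,\mu)\le\gamma\ \text{ for all }x\in\X,\ \mu\in\U_{2\epsilon}(\nu)\}.
\]
By Fatou's lemma, $\G(\cdot,\mu)$ is upper semicontinuous on $\X$, and thus on the weakly compact set $\Delta(\X)$. Each constraint therefore defines a closed set.

We use the minimax theorem of \citet{Fan}: for a function affine in each of two variables ranging over convex sets, minimum and supremum commute if the minimizing variable ranges over a compact set and the function is lower semicontinuous in it. For $\mu_1,\dots,\mu_k\in\U_{2\epsilon}(\nu)$, this gives
\[
\min_\rho\max_i\{\opt(\mu_i)-\G(\rho,\mu_i)\}
=\sup_{\beta\in\Delta([k])}\Big\{\sum_i\beta_i\opt(\mu_i)-\opt\Big(\sum_i\beta_i\mu_i\Big)\Big\}\le\gamma.
\]
The inequality holds because dyadic weights correspond to lists and the expression is continuous in $\beta$. By the finite intersection property, $S(\nu)$ is non-empty and compact.

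\textit{Step 3: Measurability.} Fix a compact set $F\subset\Delta(\X)$. We have $S(\nu)\cap F=\emptyset$ if and only if some finite family of constraints $(x_i,\mu_i)_{i\le k}$, with $\mu_i\in\U_{2\epsilon}(\nu)$, has no solution in $F$. The families that do have a solution in $F$ form the projection of a Borel set with compact sections, which is Borel \citep[Theorem~28.8]{Kec}. Since $d$ is Borel, the set $\{\nu:S(\nu)\cap F=\emptyset\}$ is analytic, and hence universally measurable. Open subsets of $\Delta(\X)$ are countable unions of compact sets. The Kuratowski--Ryll-Nardzewski selection theorem therefore provides a universally measurable map $\pi$ with $\pi(\nu)\in S(\nu)$.

\textit{Step 4: Large samples.} Let $\nu_1,\dots,\nu_n\in\U_\epsilon(\mu)$, and let $\bar\nu_n$ be their average, so that $d(\bar\nu_n,\mu)\le\epsilon$. For every Borel set $B$, the variable $\hat\nu_n(B)$ has mean $\bar\nu_n(B)$ and variance at most $1/(4n)$. For $d_K$, apply Chebyshev's inequality to the open and closed half-lines at the $i/k$-quantiles of $\bar\nu_n$. For $d_W$, apply it to the cells of a grid of mesh $1/k$. With $k>4/\epsilon$ fixed, we obtain $\Pr(d(\hat\nu_n,\bar\nu_n)>\epsilon)\to0$, uniformly over the distributions.

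Outside this event, $\mu\in\U_{2\epsilon}(\hat\nu_n)$, so $\pi(\hat\nu_n)$ has regret at most $\gamma$. Since $g$ is bounded, $\Rs(\epsilon)\le\gamma$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Kolmogorov heterogeneity}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:K}}]
Let $(\mu_a)$ be a list in a ball of radius $\epsilon$, and let $\nu=\E_a\mu_a$. Then $d_K(\mu_a,\nu)\le2\epsilon$. Denote the distribution functions of $\mu_a$ and $\nu$ by $F_a$ and $F$.

\textit{Step 1: Quantile representation.} Let $\lambda$ be Lebesgue measure on $\Omega=(0,1)$, and let $q$ be the quantile function of $\nu$. Since $\mu_a\le N\nu$, we may set $w_a=(d\mu_a/d\nu)\circ q$. Then $\langle w_a\rangle=\mu_a$ and $\E_aw_a=1$. Furthermore,
\begin{equation}\label{eq:quantile}
\Big|\int_0^u(w_a-1)\,d\lambda\Big|\le2\epsilon\qquad\text{for all }u\in[0,1].
\end{equation}
Indeed, if $0<u<1$ and $t=q(u)$, then $u\in[F(t-),F(t)]$. On this interval the integral is affine in $u$, and its endpoint values are $F_a(t-)-F(t-)$ and $F_a(t)-F(t)$.

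\textit{Step 2: Partitions.} Let $k=\max\{1,\lfloor1/(4\epsilon)\rfloor\}$, so that $1/k\le8\epsilon$. Let $\Pi_j$ consist of $2^jk$ intervals of equal length. If $k=1$, then $Q_0w_a=1$. Otherwise, \eqref{eq:quantile} gives $Q_0w_a\le1+4\epsilon k\le2$.

Suppose that $w,w'\ge0$ and $Q_jw=Q_jw'=1$. The distribution functions of $\langle w\rangle$ and $\langle w'\rangle$ differ at $t$ by $\int_0^{F(t)}(w-w')\,d\lambda$. Complete cells contribute zero, and the one incomplete cell contributes at most $2^{-j}/k$ in absolute value. Lemma~\ref{lem:scheme} thus applies with $s_j=2^{2-j}\epsilon$, and
\[
\Gamma(\epsilon)\le2J(16\epsilon)+128\sum_{j\ge0}J(2^{2-j}\epsilon).
\]

\textit{Step 3: Conclusion.} By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:basic}(v),
\[
\Rs_K(\epsilon)\le\Gamma(2\epsilon)\le C\sum_{j\ge1}J(2^{-j}\epsilon)\le\frac{C}{\ln2}\int_0^\epsilon\frac{J(s)}s\,ds.\qedhere
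\]
\end{proof}

\subsection{Wasserstein heterogeneity}

In this subsection, $d=d_W$ and $J\le\omega$. We first treat environments that rearrange mass within common axis-parallel boxes.

\begin{lemma}[Short displacements]\label{lem:short}
Let $Z$ be a finite set with positive weights $\beta_z$ summing to one. For each $z$, let $B_z\subset\Xi$ be a closed box with sides at most $\ell_z$, and suppose that $\sum_z\beta_z\ell_z\le t$. If $\mu_a=\sum_z\beta_z\mu_{a,z}$ with $\mu_{a,z}\in\Delta(B_z)$, then $\Gap(\mu_a)\le Cm^2\,\Hh\omega(t)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:short}}]
Let $\bar\mu_z=\E_a\mu_{a,z}$. Equip $\Omega=Z\times\Xi\times[0,1]$ with the atomless measure
\[
\lambda=\sum_z\beta_z\,\delta_z\otimes\bar\mu_z\otimes\mathrm{Leb},
\]
and let $q$ be the projection onto $\Xi$. Let $\Pi_0$ be the partition by $z$, and set $w_a(z,\xi,u)=(d\mu_{a,z}/d\bar\mu_z)(\xi)$. Then $\langle w_a\rangle=\mu_a$ and $\E_aw_a=Q_0w_a=1$. In particular, $\mu_a\in\mathcal C_0$.

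We construct a halving sequence in which each cell $I$ has a box $B(I)$ containing $q$ almost everywhere on $I$. The initial boxes are the $B_z$. Successive rounds use the coordinates $i=1,\dots,m$ cyclically. In a round with coordinate $i$, we split each cell into two parts of equal mass at a median of $q_i$, and cut its box at that median. Ties can be divided because $\lambda$ is atomless.

The $i$th sides of the two new boxes add up to the $i$th side of the old one. The round therefore halves $\sum_I\lambda(I)\,\mathrm{side}_i(B(I))$, and leaves the corresponding sums for the other coordinates unchanged. Two members of $\mathcal C_j$ can be coupled cell by cell, so
\[
\mathrm{diam}(\mathcal C_j)\le\sum_{i=1}^m\sum_{I\in\Pi_j}\lambda(I)\,\mathrm{side}_i(B(I))\le mt\,2^{-\lfloor j/m\rfloor}.
\]
Lemma~\ref{lem:scheme} with $s_j=mt\,2^{-\lfloor j/m\rfloor}$, followed by \eqref{eq:moduli}, yields
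\[
\Gap(\mu_a)\le2\omega(4mt)+128\,m\sum_{l\ge0}\omega(2^{-l}mt)\le Cm^2\,\Hh\omega(t).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:W}}]
We may assume that $\Hh\omega$ is finite. Let $\nu=\sum_{z\in Z}\beta_z\delta_z$ have finite support $Z$, and use it as the base of $A$. A \emph{move} is a family $\sigma=(\sigma_z)_{z\in Z}$ of non-negative measures on $\Xi$, each of mass at most one. Define
\[
V\sigma=\sum_z\beta_z\big(\sigma_z-\sigma_z(\Xi)\delta_z\big),\qquad
\cost(\sigma)=\sum_z\beta_z\int|\xi-z|\,d\sigma_z(\xi).
\]
Both are linear in $\sigma$. Moreover, $\nu+V\sigma\in\PP$ and $\|V\sigma\|\le\cost(\sigma)$. If a move $\sigma$ is the sum of $r$ moves $\sigma_e$, then every partial sum is a move, and Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:moves}
\Big|A(V\sigma)-\sum_eA(V\sigma_e)\Big|\le2(r-1)\,\omega(\cost(\sigma)).
\end{equation}
For a list of moves, we abbreviate the gap of the measures $\nu+V\sigma_a$ by
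\[
\Gap(\sigma_a)=\E_aA(V\sigma_a)-A(V\E_a\sigma_a).
\]
Let $\Psi(t)$ be its supremum over all finitely supported $\nu$ and all lists with $\E_a\cost(\sigma_a)\le t$. Steps 1--3 show that
\begin{equation}\label{eq:recursion}
\Psi(t)\le Cm^2\,\Hh\omega(t)+\tfrac12\Psi(2t)\qquad\text{for every }t>0.
\end{equation}
Fix such a list.

\textit{Step 1: Short and long displacements.} Set
\[
r_z=\E_a\int|\xi-z|\,d\sigma_{a,z}(\xi),\qquad B_z=\{\xi\in\Xi:|\xi-z|\le4r_z\},
\]
so that $\sum_z\beta_zr_z\le t$. Write $\sigma_a=\sigma_a^{S}+\sigma_a^{L}$, where $\sigma^S_{a,z}$ is the restriction of $\sigma_{a,z}$ to $B_z$. Then
\begin{equation}\label{eq:W1}
\Gap(\sigma_a)\stackrel{(a)}{\le}\Gap(\sigma^S_a)+\Gap(\sigma^L_a)+4\omega(t)
\stackrel{(b)}{\le}\Gap(\sigma^L_a)+Cm^2\,\Hh\omega(t).
\end{equation}
For $(a)$, we apply \eqref{eq:moves} to each $\sigma_a$ and to $\E_a\sigma_a$, and use the concavity of $\omega$. For $(b)$, note that $\nu+V\sigma^S_a$ keeps the mass from $z$ inside $B_z$, whose sides are at most $8r_z$. Lemma~\ref{lem:short} and \eqref{eq:moduli} then apply.

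\textit{Step 2: Regrouping the long displacements.} By Markov's inequality, $\E_a\sigma^L_{a,z}(\Xi)\le1/4$ for every $z$; when $r_z=0$, this average is zero. For each $z$, apply Lemma~\ref{lem:route} to $p_a=\sigma^L_{a,z}(\Xi)$, always with the same graph, and call the weights $\theta_e(z)$. Define
\[
\sigma_{e,z}=\theta_e(z)\,\sigma^L_{a(e),z},\qquad\tau_b=\sum_{e\in R(b)}\sigma_e.
\]
Then $\tau_{b,z}(\Xi)\le1/2$ for all $b$ and $z$. Moreover, $\E_b\tau_b=\E_a\sigma^L_a$, so $\E_b\cost(\tau_b)\le t$. We apply \eqref{eq:moves} with $r=16$ at every left and right vertex. By concavity of $\omega$, each side contributes an average error of at most $30\omega(t)$. Hence
\begin{equation}\label{eq:W2}
\Gap(\sigma^L_a)\le\Gap(\tau_b)+60\,\omega(t).
\end{equation}

\textit{Step 3: Doubling.} Each $2\tau_b$ is a move, and these moves have average cost at most $2t$. Let $\bar\tau=\E_b\tau_b$. The two inequalities in Lemma~\ref{lem:basic}(ii) give
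\[
A(V\tau_b)\le\tfrac12A(2V\tau_b),\qquad A(V\bar\tau)\ge\tfrac12A(2V\bar\tau)-\omega(t).
\]
Thus $\Gap(\tau_b)\le\frac12\Psi(2t)+\omega(t)$. Together with \eqref{eq:W1} and \eqref{eq:W2}, this proves \eqref{eq:recursion}.

\textit{Step 4: Conclusion.} A list in a ball of radius $2\epsilon$ lies within $3\epsilon$ of some finitely supported $\nu$. Optimal couplings represent its members by moves of cost at most $3\epsilon$. Therefore,
\[
\Rs_W(\epsilon)\le\Gamma(2\epsilon)\le\Psi(3\epsilon)
\stackrel{(a)}{\le}Cm^2\sum_{j\ge0}2^{-j}\,\Hh\omega(2^j\epsilon)
\stackrel{(b)}{\le}2Cm^2\int_0^\infty\frac{\omega(s)}{s}\min\Big\{1,\frac\epsilon s\Big\}\,ds.
\]
In $(a)$ we iterate \eqref{eq:recursion}, using $\Psi\le2\|g\|_\infty$ and \eqref{eq:moduli}. In $(b)$ we exchange the sum and the integral. The last integral equals $\Hh\omega(\epsilon)+\Tt\omega(\epsilon)+\epsilon\,\omega(1)$, and $\epsilon\,\omega(1)\le\omega(\epsilon)\le\Hh\omega(\epsilon)$.
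\end{proof}

\subsection{Power rates and ski-rental}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:super}}]
Since $J$ is non-decreasing,
\begin{equation}\label{eq:dyadic}
\sum_{j\ge1}2^jJ(2^{-j}\epsilon)\le2\epsilon\int_0^\epsilon\frac{J(s)}{s^2}\,ds,
\end{equation}
and we may assume that this is finite. Let $(\mu_a)$ be a list in a ball of radius $2\epsilon$. Take its mean $\nu$ as the base, and set $v_a=\mu_a-\nu$, so that $\|v_a\|\le4\epsilon$. Applying Lemma~\ref{lem:basic}(ii) $k$ times gives
\[
\Gap(\mu_a)=\E_aA(v_a)\le2^k\,\E_aA(2^{-k}v_a)+\sum_{j=1}^k2^jJ(2^{2-j}\epsilon).
\]
When $2^k\ge N$, we have $\nu\pm2^{-k}v_a\in\PP$ because $\mu_a\le N\nu$. By Lemma~\ref{lem:basic}(iii), the first term is then at most $2^{k+1}J(2^{2-k}\epsilon)$, which tends to zero. Lemma~\ref{lem:basic}(v) now yields $\Gamma(2\epsilon)\le16\sum_{j\ge1}2^jJ(2^{-j}\epsilon)$. We conclude by \eqref{eq:dyadic} and Proposition~\ref{prop:reduction}.
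\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rate}}]
One direction follows from $J\le\Rs$. Conversely, since $J$ is bounded, $J(\epsilon)=O(\epsilon^\alpha)$ implies that $J(s)\le\Lambda\min\{s,1\}^\alpha$ for some $\Lambda$ and all $s$. For $d_K$, apply Theorem~\ref{thm:K}. For $d_W$, apply Theorem~\ref{thm:W} if $\alpha\le1$, and Proposition~\ref{prop:super} if $\alpha>1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ski}}]
We perturb, in both directions, a distribution under which many buying times are equally good. \citet{BMM} use a discrete version of this distribution to analyze SAA.

If $S(x)=\Pr(\xi>x)$, the expected cost of action $x$ is $bS(x)+\int_0^xS$. Let $\ell=\min\{M-b,\ b\ln\frac1{2\epsilon}\}$, and take
\[
S(x)=\tfrac12e^{-\min\{x,\ell\}/b}\quad\text{for }0\le x<M,\qquad S(M)=0.
\]
The cost equals $b/2$ on $[0,\ell]$ and increases on $[\ell,M)$. At $M$ it equals $b/2+(M-\ell-b)S(\ell)\ge b/2$. The optimal cost is therefore $b/2$.

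On $[0,M)$ we have $\epsilon\le S\le1/2$. Adding $\pm\epsilon$ on this interval gives the survival functions of two distributions $\mu_\pm$, at Kolmogorov distance $2\epsilon$, whose midpoint has survival function $S$. Under $\mu_+$, action $0$ costs $b/2+b\epsilon$. Under $\mu_-$, action $\ell$ costs $b/2-b\epsilon-\ell\epsilon$. Hence $J_K(\epsilon)\ge\ell\epsilon/2$. Finally, the assumptions imply that $\ell\ge\frac12\min\{M,b\ln(1/\epsilon)\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{The capacity problem}

Let $k\ge4$ and $\kappa>0$. Let $f_1,\dots,f_k:[0,1]\to[0,h]$ be $1$-Lipschitz functions with $f_if_j=0$ for $i\ne j$. The associated \emph{capacity problem} is
\[
\X=[1/k,1]^k,\qquad g(x,\xi)=\sum_{i=1}^k\big(f_i(\xi)\ln x_i-\kappa x_i\big).
\]
We write $y(\mu)=(\int f_i\,d\mu)_{i\le k}$. The \emph{tent} over an interval is the function equal to the distance to the nearer endpoint on the interval, and to zero elsewhere.

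\begin{lemma}\label{lem:capacity}
The capacity problem has the following properties.
\begin{enumerate}
\item[(i)] The gap of a pair $(\mu,\mu')$ is at most $\frac12\|y(\mu)-y(\mu')\|_1$, and $J_W(s)\le\min\{s,h,k\kappa\}$.
\item[(ii)] If each $y(\mu_a)$ has at most one non-zero coordinate and $\E_ay(\mu_a)=(\kappa/k,\dots,\kappa/k)$, then $\Gap(\mu_a)\ge\frac14\kappa\ln k$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:capacity}}]
(i) Write $y=y(\mu)$ and $y'=y(\mu')$. Let $x$ and $x'$ be optimal for $\mu$ and $\mu'$, and let $\bar x=(x+x')/2$. If $y_i\ge y'_i$, then
\[
y_i\ln\frac{x_i}{\bar x_i}+y'_i\ln\frac{x'_i}{\bar x_i}
=y'_i\ln\frac{x_ix'_i}{\bar x_i^2}+(y_i-y'_i)\ln\frac{x_i}{\bar x_i}\le|y_i-y'_i|\ln2.
\]
The other case is symmetric. The linear costs cancel, so using $\bar x$ at the midpoint proves the first claim.

Between two points where different functions $f_i$ are positive, there is a point where all of them vanish. Every signed sum $\sum_i\pm f_i$ is thus $1$-Lipschitz, and $\|y-y'\|_1\le d_W(\mu,\mu')$. Also, $\|y-y'\|_1\le2h$. Finally, $g\le0$, and the action $(1,\dots,1)$ shows that $\opt\ge-k\kappa$. These three observations give the bound on $J_W$.

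(ii) Under $\mu_a$, set $x_i=1$ on the non-zero coordinate of $y(\mu_a)$, if there is one, and $x_i=1/k$ elsewhere. This gives $\opt(\mu_a)\ge-2\kappa$. Under $\E_a\mu_a$, the action $(1/k,\dots,1/k)$ is optimal, with value $-\kappa\ln k-\kappa$. The gap is therefore at least $\kappa(\ln k-1)$, and $\ln k-1\ge\frac14\ln k$ for $k\ge4$.
\end{proof}

We combine instances by taking the product of their action spaces and a non-negative linear combination of their objectives. Optimal values, and hence gaps, combine linearly.

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
\textit{Step 1: Reduction to elementary moduli.} The regret $\Rs$ is non-decreasing. Dividing $\epsilon$ by at most $4$ divides $\Hh\omega(\epsilon)$ and $\Hh\omega(\epsilon)+\Tt\omega(\epsilon)$ by at most $4$. We may therefore assume that $\epsilon=1/(2D^2)$, where $D\ge4$ is a power of two.

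Fix an integer $L\ge1$. Let $\omega_L$ interpolate $\omega$ linearly between the points $0,2^{-L},\dots,\frac12,1$, and be constant afterward. By concavity,
\[
\omega_L=\sum_{h\in\{1,\frac12,\dots,2^{-L}\}}c_h\phi_h,\qquad\phi_h(s)=\min\{s,h\},\quad c_h\ge0.
\]
Moreover, $\omega_L\le\omega$ everywhere, and $\omega_L\ge\omega/2$ on $[2^{-L},1]$. By letting $L\to\infty$, it suffices to prove the bounds for $\omega_L$. In each of the next two steps, we use one list for all values of $h$, so that the gaps add up.

\textit{Step 2: The term $\Hh$.} Let $N=2^{L+3}$. For $a\in[N]$, let $\mu_a$ be uniform on the points
\[
\Big(r+\frac{a-1/2}{N}\Big)\epsilon,\qquad r=0,\dots,\frac1\epsilon-1.
\]
Each $\mu_a$ is within $\epsilon$ of Lebesgue measure for $d_K$. The same holds for $d_W$, since $d_W\le d_K$ on $[0,1]$.

Given $h$, set $h'=\min\{h,\epsilon/8\}$ and $k=\epsilon/(2h')$. Then $k\ge4$ is a power of two, and $2k$ divides $N$. Let $f_i$ be the $\epsilon$-periodic function that coincides on $[0,\epsilon]$ with the tent over $[2(i-1)h',2ih']$. By periodicity, each $y(\mu_a)$ has at most one non-zero coordinate. The midpoint rule is exact on the linear pieces of $f_i$, so $\E_ay_i(\mu_a)=h'^2/\epsilon=h'/(2k)$.

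With $\kappa=h'/2$, Lemma~\ref{lem:capacity} gives an instance with $J_K\le J_W\le\phi_h$ and gap at least $\frac18h'\ln k$. On the other hand, $\phi_h\le8\phi_{h'}$ on $[0,\epsilon]$, and so
\[
\Hh\phi_h(\epsilon)\le8h'\big(1+\ln(2k)\big)\le Ch'\ln k.
\]
Combining these instances with weights $c_h$ gives $J_K\le J_W\le\omega_L$. By Proposition~\ref{prop:reduction}, the combined instance satisfies $\Rs(\epsilon)\ge c\,\Hh\omega_L(\epsilon)$ for both distances.

\textit{Step 3: The term $\Tt$.} Let $\nu$ be uniform on $\{(a-1)/D:a\in[D]\}$. Obtain $\mu_a$ by moving the $a$th atom a distance $1/(2D)$ to the right. Then $d_W(\mu_a,\nu)=\epsilon$.

Given $h\ge4\epsilon$, set $k=\min\{h/\epsilon,D\}$, which is at least $4$ and divides $D$. Let $f_i$ be the sum of the tents over the intervals $[(a-1)/D,a/D]$ with $a\equiv i\pmod k$. Then $y_i(\mu_a)$ equals $\epsilon$ if $a\equiv i\pmod k$, and zero otherwise.

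With $\kappa=\epsilon$, Lemma~\ref{lem:capacity} gives an instance with $J_W(s)\le\min\{s,k\epsilon\}\le\phi_h(s)$ and gap at least $\frac14\epsilon\ln k$. Since $h/\epsilon\le2k^2$,
\[
\Tt\phi_h(\epsilon)\le\epsilon\big(1+\ln(h/\epsilon)\big)\le C\epsilon\ln k.
\]
Combining these instances gives $J_W\le\omega_L$ and $\Rs_W(\epsilon)\ge c\sum_{h\ge4\epsilon}c_h\Tt\phi_h(\epsilon)$.

For $h<4\epsilon$, we have $\Tt\phi_h(\epsilon)\le h\le4\Hh\phi_h(\epsilon)$. The better of the instances from Steps 2 and 3 therefore has regret at least $c(\Hh\omega_L(\epsilon)+\Tt\omega_L(\epsilon))$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:log}}]
For $j\ge2$, divide $[2^{-j},2^{1-j}]$ into $k_j=2^j$ intervals of length $4^{-j}$. Let $g_j$ be the capacity objective defined by the tents over these intervals and by $\kappa_j=8^{-j}/2$. Since $\|g_j\|_\infty\le(j+1)4^{-j}$, the sum $g=\sum_jg_j$ is bounded and continuous. Its action space is a countable product of compact metric spaces, and hence is compact and metrizable.

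\textit{Step 1: Upper bounds.} The tents from all levels have disjoint positivity sets, so any signed sum of them is $1$-Lipschitz. Summing the first bound in Lemma~\ref{lem:capacity}(i) over $j$ shows that the gap of a pair is at most half its Wasserstein distance. Hence $J_W(s)\le\min\{s,1\}$, and Theorem~\ref{thm:W} gives $\Rs_W(\epsilon)=O(\epsilon\log(1/\epsilon))$.

\textit{Step 2: Lower bounds.} Fix $j$, and let $\nu$ be uniform on the left endpoints of the $k_j$ intervals at level $j$. Obtain $\mu_a$ by moving the $a$th atom to the midpoint of its interval. Then $d_W(\mu_a,\nu)=\kappa_j$, and at level $j$ the vector $y(\mu_a)$ is $\kappa_j$ times the $a$th unit vector. The other levels contribute non-negative gaps. Lemma~\ref{lem:capacity}(ii) and Proposition~\ref{prop:reduction} give
\[
\Rs_W(\kappa_j)\ge\tfrac14\kappa_j\,j\ln2.
\]
For $g_j$, the optimal value under either $\mu_1$ or $\mu_2$ is $-\kappa_j(2-1/k_j)$. At their midpoint it is $-\kappa_j(2+\ln2-2/k_j)$. Thus
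\[
J_W(\kappa_j)\ge\kappa_j(\ln2-1/k_j)\ge\kappa_j/4.
\]
Since $\kappa_{j+1}=\kappa_j/8$, monotonicity extends both lower bounds to all small $\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:TV}}]
Here $d(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$. Let $k\ge4$ be a power of two, and take the tents over $k$ equal subintervals of $[0,1]$. They have height $h=1/(2k)$; denote their peaks by $z_1,\dots,z_k$. Consider the capacity problem with $\kappa=h\epsilon$. Since $\|y(\mu)-y(\mu')\|_1\le2h\,d(\mu,\mu')$, Lemma~\ref{lem:capacity}(i) gives $J(s)\le2hs$.

The list $\mu_a=(1-\epsilon)\delta_0+\epsilon\delta_{z_a}$ lies within $\epsilon$ of $\delta_0$. By Lemma~\ref{lem:capacity}(ii), its gap is at least $\frac14h\epsilon\ln k$. Step~1 of the proof of Proposition~\ref{prop:reduction} applies to total variation without change. After dividing the objective by $2h$, we obtain $J(s)\le s$ and $\Rs(\epsilon)\ge\frac18\epsilon\ln k$, where $k$ is arbitrarily large.
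\end{proof}

\end{document}
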